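# Balanced Stationary Tetrahedral Meshes Globally Minimize the Inverse Mean Ratio

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Munson [11, 12] proved that the inverse mean-ratio objective is convex in each vertex separately and that the diagonal blocks of its Hessian are positive definite. The objective is not convex in all vertices together, so these results do not say whether a stationary mesh is the best one with the given connectivity and boundary. This paper settles that question for an explicit class of meshes, of any size and connectivity, that we call *balanced*.

Balance is one inequality between element shapes and volumes (Definition 2.2), checked in a single pass over the mesh. For the unweighted objective it holds, for example, if every inverse mean ratio is at most 1.1 and the volumes differ by a factor of at most 4. It also holds with the bounds 1.25 and 2.4. For tetrahedral meshes with fixed boundary, we prove the following.

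1. **Global optimality.** A balanced stationary mesh is the unique global minimizer among all meshes without inverted or degenerate elements. At every balanced mesh, the entire Hessian with respect to the free vertices is positive definite.
2. **Convex reformulation.** If a balanced stationary mesh exists, it is the only solution of a convex program built from the problem data. Given bounds on its quality and its margin of balance, it can be approximated to any accuracy in polynomial time. No untangled starting mesh is needed.
3. **Near sharpness.** For a family of problems with element-dependent ideal shapes, the volume ratio that balance permits is best possible up to a factor of 8/7.

Balance is a condition on the stationary mesh. We do not claim that every problem has a balanced stationary mesh, or that unbalanced stationary meshes cannot exist alongside one.

Optimal placement of a single vertex was solved for many quality measures by Amenta, Bern, and Eppstein [1]. Garanzha et al. [6] obtain a positive definite matrix for all vertices by deleting terms from the Hessian. Vartziotis and Himpel [14] use the constancy of the total volume to construct convex substitutes for the mean ratio, whose minimizers can have inverted elements. We know of no earlier global optimality test or exact convex relaxation for the inverse mean ratio itself on unstructured tetrahedral meshes.

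Our starting point, adding a multiple of the constant total volume to the objective, is standard in the polyconvex elasticity of Ball [2]. Global minimality of equilibria is proved under smallness conditions by Zhang [15], Sivaloganathan and Spector [13], and Gangbo, Jacobs, and Kim [5, Proposition 3.4]. Bevan, Kružík, and Valdman [3] find the sharp pressure jump for a model functional. Ghoussoub et al. [8] obtain global minimality and an exact relaxation from convexity properties of the pressure. These results use a term in the energy that grows with the deformation gradient. The inverse mean ratio is scale invariant and has no such term. The element inequalities in Lemmas 3.2 and 3.3 take its place.

Two published results are used below.

**Proposition 1.1 (Schur [10, Theorem 80])** *For nonnegative $z_1,z_2,z_3$,*
$$(z_1+z_2+z_3)^3+9z_1z_2z_3\ge 4(z_1+z_2+z_3)(z_1z_2+z_1z_3+z_2z_3).$$

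**Proposition 1.2 ([9, Section 4.3])** *Let a convex set in $\mathbb R^n$ be given by a membership oracle, a rational ball inside it, and a rational ball containing it. A point of the set that minimizes a rational linear function to within $\epsilon$ can be found in oracle time polynomial in $n$, the encoding length of these data, and $\log(1/\epsilon)$.*

The weak solution supplied in [9] is made feasible by moving it slightly toward the center of the inner ball.

Section 2 states the problem and defines balance. Section 3 proves the element inequalities, and Section 4 sums them to obtain global optimality, including an extension to certain graded meshes. Section 5 gives the convex program. Section 6 shows how little the volume condition can be weakened.

## 2 Problem Description

The formulation is that of [12], except that weights and element-dependent ideal shapes are allowed.

A mesh $M$ has vertices $V$ and elements $E$, each an ordered set of four vertices. Every triangular face belongs either to one element or to two elements that induce opposite orientations on it. The vertices of faces of the first kind form $\partial M$, and their positions are fixed. Every vertex is joined to $\partial M$ by a path of edges. Let $X\subset\mathbb R^{3\times|V|}$ be the affine space of *placements* with the prescribed boundary positions.

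Element $e$ has a weight $w_e>0$ and an ideal incidence matrix $W_e$ with $\omega_e=\det(W_e)/6>0$. Define
$$A_e(x)=\begin{bmatrix}x_{e_2}-x_{e_1}&x_{e_3}-x_{e_1}&x_{e_4}-x_{e_1}\end{bmatrix}W_e^{-1},\qquad v_e(x)=\omega_e\det A_e(x),$$
so that $v_e(x)$ is the signed volume of $e$. The set of *valid* placements is $\Omega=\{x\in X\mid v_e(x)>0\ \forall e\in E\}$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The problem is
$$\min_{x\in\Omega}\ F(x)=\sum_{e\in E}w_e\,m(A_e(x)),\qquad m(A)=\frac{\|A\|^2}{3\det(A)^{2/3}}.$$
The problem in [12] has $w_e=1$ and $W_e=W$. Derivatives of $F$ are taken with respect to the free vertices, and $x\in\Omega$ is *stationary* if $\nabla F(x)=0$.

**Lemma 2.1** *The total volume $\bar v=\sum_e v_e(x)$ is the same for all $x\in X$.*

**Proof:** The number $6v_e(x)$ is the sum of $\det[x_i\ x_j\ x_k]$ over the four oriented faces $(i,j,k)$ of $e$. In the sum over $e$, shared faces cancel and only fixed vertices remain. □

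For $\det A>0$, let $a_1\ge a_2\ge a_3$ be the singular values of $A/\det(A)^{1/3}$. Then $a_1a_2a_3=1$ and $3m(A)=a_1^2+a_2^2+a_3^2$. Set
$$t^-(A)=m(A)-a_2a_3,\qquad t^+(A)=m(A)+\tfrac34a_3^2 .$$
Since $a_2a_3\le1\le m(A)$, we have $0\le t^-<m<t^+$. The values at $A_e(x)$ are denoted by $m_e$ and $t_e^\pm$.

**Definition 2.2 (Balance)** *A placement $x\in\Omega$ is balanced if*
$$\max_{e\in E}\frac{w_et_e^-}{v_e(x)}<\min_{e\in E}\frac{w_et_e^+}{v_e(x)}.$$
*Equivalently, there are $\lambda>0$ and $\theta\in(0,1]$ such that*
$$t_e:=\frac{\lambda v_e(x)}{w_e}\in\theta m_e+(1-\theta)[t_e^-,t_e^+]\qquad\forall e\in E.$$
*In this case we say that $x$ has margin $\theta$.*

A placement with $w_em_e/v_e$ constant has margin 1, whatever its shapes. The next lemma gives simpler sufficient conditions. For scale, the tetrahedra of the body-centered cubic lattice have $m<1.05$ relative to the regular tetrahedron.

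**Lemma 2.3** *Let $x\in\Omega$ satisfy $m_e\le\bar m$ for all $e$ and $\max_e(v_e/w_e)\le\nu\min_e(v_e/w_e)$, where $(\bar m,\nu)$ is one of*
$$(1.05,\ 5.9),\qquad(1.1,\ 4),\qquad(1.25,\ 2.4),\qquad(1.5,\ 1.5).$$
*Then $x$ is balanced with margin $1/2000$.*

**Proof:** By the arithmetic-geometric mean inequality,
$$t^+=\tfrac13a_1^2+\tfrac13a_2^2+\tfrac{13}{12}a_3^2\ge(13/4)^{1/3}>1.481.$$
With $\eta=a_2a_3$ we have $3m\ge\eta^{-2}+2\eta$, and the right side decreases on $(0,1]$. In the four cases $\eta$ therefore exceeds $0.8$, $0.74$, $0.634$, and $0.54$, so $t^-$ is less than $0.25$, $0.36$, $0.616$, and $0.96$.

Choose $\lambda$ so that $\max_et_e=1.48$. Then $t_e\ge1.48/\nu$, and hence $t_e^-+0.0005\le t_e\le t_e^+-0.0005$. The margin follows because $|t_e^\pm-m_e|\le1$. □

## 3 Element Properties

This section shows that, for a whole interval of multiples, $m$ plus a multiple of the determinant lies above its tangent plane at $A$. We work on the convex set
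$$\mathcal K=\operatorname{conv}\{(B,\det B,r)\mid B\in\mathbb R^{3\times3},\ \det B>0,\ r\ge m(B)\}\subset\mathbb R^{11}.$$
For $\det A>0$ and $(B,\delta,r)\in\mathcal K$, define
$$R_t(A;B,\delta,r)=r-m(A)-\langle\nabla m(A),B-A\rangle+\frac{2t}3\left(\frac{\delta}{\det A}-1-\operatorname{tr}\big((B-A)A^{-1}\big)\right).$$
This quantity is affine in $t$ and affine in $(B,\delta,r)$. We abbreviate $R_t(A;B)=R_t(A;B,\det B,m(B))$ and put
$$s=(\delta/\det A)^{1/3},\qquad \gamma(s)=\tfrac13(s-1)^2(2s+1)=\tfrac23s^3-s^2+\tfrac13\ge0 .$$

Neither $R_t$, $s$, nor $\mathcal K$ changes under the substitution $(A,B,\delta)\mapsto(cU_1AU_2,\,cU_1BU_2,\,c^3\delta)$, where $c>0$ and $U_1,U_2$ are rotations. In the proofs we may therefore assume that $A=\operatorname{diag}(a_1,a_2,a_3)$ and $\det A=1$. Write $m=m(A)$ and $C=B/s$. Then $\nabla m(A)=\frac23(A-mA^{-1})$, which is orthogonal to $A$, and
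$$R_t=r-m+t(s^2+1)+t\gamma(s)-\tfrac23s\,\langle A+(t-m)A^{-1},C\rangle. \tag{1}$$

The first lemma is a quantitative form of the known polyconvexity of $m$ [4].

**Lemma 3.1** *For $\det A>0$ and $(B,\delta,r)\in\mathcal K$,*
$$R_{m(A)}(A;B,\delta,r)\ge\frac{\|B-A\|^2}{15\max(\det A,\delta)^{2/3}} .$$

**Proof:** The function $\|B\|^2/\tau$ is jointly convex for $\tau>0$ and nonincreasing in $\tau$, and $\delta^{2/3}$ is concave. Hence $\|B\|^2/\delta^{2/3}$ is convex, and $3r\ge\|C\|^2$ throughout $\mathcal K$. By (1),
$$R_m\ge\tfrac13\|C-sA\|^2+m\gamma(s), \tag{2}$$
with equality when $\delta=\det B$ and $r=m(B)$. Now $B-A=s(C-sA)+(s^2-1)A$ and $\|A\|^2=3m$. The triangle and Cauchy–Schwarz inequalities give
$$\|B-A\|^2\le\left(3s^2+\frac{9(s+1)^2}{2s+1}\right)R_m\le15\max(1,s)^2R_m .\qquad\Box$$

**Lemma 3.2** *If $\det A>0$, $\det B>0$, and $t=t^-(A)$, then $R_t(A;B)\ge t\gamma(s)\ge0$.*

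**Proof:** Put $p=a_1-a_1^{-2}$ and $d=a_2-a_3$. Because $t-m=-a_2a_3=-1/a_1$,
$$A+(t-m)A^{-1}=\operatorname{diag}(p,d,-d).$$
Moreover, $a_1(p-d)=(a_1-a_2)(a_1+a_3)$, so $p\ge d\ge0$.

Let $c_1\ge c_2\ge c_3$ be the singular values of $C$, whose product is 1, and let $q=c_2-c_3$. A singular value decomposition of $\operatorname{diag}(1,1,-1)C$ gives $C_{11}+C_{22}-C_{33}=\sum_ic_iQ_{ii}$ for an orthogonal $Q$ with determinant $-1$. Such a matrix has the eigenvalue $-1$, so $\operatorname{tr}Q\le1$. Thus
$$C_{11}+C_{22}-C_{33}=c_3\operatorname{tr}Q+(c_1-c_3)Q_{11}+(c_2-c_3)Q_{22}\le c_1+q .$$
Together with $C_{11}\le c_1$, this yields
$$\langle\operatorname{diag}(p,d,-d),C\rangle=(p-d)C_{11}+d(C_{11}+C_{22}-C_{33})\le pc_1+dq .$$

Let $g(\tau)=\tau+2/\sqrt\tau$. Since $a_2a_3=1/a_1$ and $c_2c_3=1/c_1$,
$$3m=g(a_1^2)+d^2,\qquad 3m(B)=g(c_1^2)+q^2,\qquad 3t=a_1p+d^2,\qquad g'(a_1^2)=p/a_1 .$$
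Substitution in (1) gives
$$\begin{aligned}3\big(R_t-t\gamma(s)\big)&\ge g(c_1^2)-g(a_1^2)+q^2-d^2+(a_1p+d^2)(s^2+1)-2s(pc_1+dq)\\&=\Big[g(c_1^2)-g(a_1^2)-g'(a_1^2)(c_1^2-a_1^2)\Big]+\frac p{a_1}(c_1-sa_1)^2+(q-sd)^2 .\end{aligned}$$
The bracket is nonnegative because $g$ is convex. □

The value $t^-$ cannot be lowered. If $B$ is obtained from the diagonal matrix $A$ by setting $B_{23}=-B_{32}=\epsilon$, then $R_t(A;B)=\frac23a_1(t-t^-)\epsilon^2+O(\epsilon^4)$.

**Lemma 3.3** *Let $\det A>0$ and $\det B>0$.*

1. *If $t=m(A)+\frac12a_3^2$, then $R_t(A;B)\ge t\gamma(s)$.*
2. *If $t=t^+(A)$, then $R_t(A;B)\ge0$.*

**Proof:** Let $Z=CA^{-1}$, and let $u$ be the mean of its singular values. Since $\det Z=1$, we have $u\ge1$. Also $\operatorname{tr}Z\le3u$. By Proposition 1.1, the sum of the pairwise products of the singular values is at most $(27u^3+9)/(12u)$. Therefore
$$\tfrac13\|Z\|^2\ge\tfrac32u^2-\tfrac1{2u}.$$
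For $t=m+\kappa a_3^2$ with $\kappa\ge0$, equation (1) reads
$$R_t-t\gamma(s)=\tfrac13\|C-sA\|^2+\kappa a_3^2\left(s^2+1-\tfrac23s\operatorname{tr}Z\right).$$
Using $\|C-sA\|\ge a_3\|Z-sI\|$ and expanding the square, we obtain
$$R_t-t\gamma(s)\ge a_3^2\left[\tfrac32u^2-\tfrac1{2u}-1+(1+\kappa)(s^2+1-2su)\right]. \tag{3}$$
For $\kappa=\frac12$ the bracket equals $\frac32(u-s)^2+\frac12(1-1/u)$, which proves the first claim.

For $\kappa=\frac34$ we have $t\ge\frac74a_3^2$. Since $s^2+1+\gamma(s)=\frac23(s^3+2)$ and $s^3-3su\ge-2u^{3/2}$, inequality (3) gives
$$\frac{R_t}{a_3^2}\ge\tfrac32u^2-\tfrac1{2u}-1+\tfrac76(s^3+2-3su)\ge\tfrac32u^2-\tfrac1{2u}-1-\tfrac73(u^{3/2}-1).$$
The last expression vanishes at $u=1$. For $u\ge1$, the weighted arithmetic-geometric mean inequality shows that its derivative satisfies
$$\tfrac72\left(\tfrac67u+\tfrac17u^{-2}-u^{1/2}\right)\ge\tfrac72\left(u^{4/7}-u^{1/2}\right)\ge0 .\qquad\Box$$

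**Theorem 3.4** *Let $\det A>0$, $\theta\in[0,1]$, and $t\in\theta m(A)+(1-\theta)[t^-(A),t^+(A)]$. Then, for all $(B,\delta,r)\in\mathcal K$,*
$$R_t\ge\theta R_{m(A)}\ge\frac{\theta\,\|B-A\|^2}{15\max(\det A,\delta)^{2/3}} .$$

**Proof:** The functions $R_{t^-}$ and $R_{t^+}$ are affine in $(B,\delta,r)$. By Lemmas 3.2 and 3.3 they are nonnegative on the set that generates $\mathcal K$, and hence on $\mathcal K$. The same then holds for $R_\tau$ with $\tau\in[t^-,t^+]$. Finally, $R_t=\theta R_m+(1-\theta)R_\tau$ for some such $\tau$, and Lemma 3.1 applies. □

## 4 Optimality Properties

We now sum over the elements. Let $x\in\Omega$, $y\in X$, and $t_e=\lambda v_e(x)/w_e$. The quantity
$$\sum_ev_e(x)\operatorname{tr}\big((A_e(y)-A_e(x))A_e(x)^{-1}\big)$$
is the derivative of the total volume in the direction $y-x$, so it vanishes by Lemma 2.1. Consequently,
$$\sum_ew_eR_{t_e}\big(A_e(x);A_e(y),\delta_e,r_e\big)=\sum_ew_er_e-F(x)-\langle\nabla F(x),y-x\rangle+\frac{2\lambda}3\Big(\sum_e\omega_e\delta_e-\bar v\Big). \tag{4}$$

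**Theorem 4.1** *Let $x$ be balanced with margin $\theta$. Then, for every $y\in\Omega$,*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\theta{15}\sum_{e\in E}\frac{w_e\|A_e(y)-A_e(x)\|^2}{\max\big(\det A_e(x),\det A_e(y)\big)^{2/3}} .$$
*In particular, a balanced stationary placement is the unique global minimizer of $F$ on $\Omega$.*

**Proof:** In (4), take $\delta_e=\det A_e(y)$ and $r_e=m(A_e(y))$. The last term vanishes by Lemma 2.1, and Theorem 3.4 bounds the left side from below. If $A_e(y)=A_e(x)$ for all $e$, then all edge vectors agree. In that case $y=x$, because every vertex is joined to $\partial M$. □

The competitor $y$ need not be balanced, close to $x$, or in the same component of $\Omega$.

For displacements $z$ that vanish on $\partial M$, define the norm
$$\|z\|_x^2=\sum_e\frac{w_e\|A_e(z)\|^2}{\det(A_e(x))^{2/3}} .$$
Its matrix consists of three copies of a weighted scalar Laplacian.

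**Corollary 4.2** *Let $x$ be balanced with margin $\theta$, and let $m_e\le\bar m$ for all $e$. There is a constant $c(\bar m)$, independent of the mesh, such that*
$$\tfrac{2\theta}{15}\|z\|_x^2\le\langle\nabla^2F(x)z,z\rangle\le c(\bar m)\|z\|_x^2 .$$
*Thus the full Hessian is positive definite, and its condition number after preconditioning by this Laplacian is bounded in terms of $\theta$ and $\bar m$ alone.*

**Proof:** For the lower bound, apply Theorem 4.1 to $y=x+\epsilon z$ and let $\epsilon\to0$. For the upper bound, note that $\nabla^2m$ is homogeneous of degree $-2$ and bounded on the compact set $\{A\mid\det A=1,\ m(A)\le\bar m\}$. □

The next corollary applies to iterates that are only approximately stationary.

**Corollary 4.3** *Let $w_e\ge1$ for all $e$, and let $x$ be balanced with margin $\theta$. Suppose that $|\langle\nabla F(x),z\rangle|\le\epsilon\|z\|_x$ for all displacements $z$, where $\epsilon\le\theta/8$. Then $F(x)-\inf_\Omega F\le15\epsilon^2/(2\theta)$.*

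**Proof:** Fix $y\in\Omega$, and let $S=\sum_ew_eR_{m_e}(A_e(x);A_e(y))$. By (2), an element with $s\ge1$ satisfies $(s-1)^2\le\gamma(s)\le S$. Lemma 3.1 then gives $\|y-x\|_x^2\le15S(1+\sqrt S)^2$. By (4) and Theorem 3.4,
$$F(y)-F(x)\ge\theta S-\sqrt{15}\,\epsilon(\sqrt S+S)\ge\tfrac\theta2S-\sqrt{15}\,\epsilon\sqrt S\ge-\frac{15\epsilon^2}{2\theta}.\qquad\Box$$

The term $t\gamma(s)$ retained in Lemmas 3.2 and 3.3 allows the constant $\lambda$ to be replaced by a function of position, a device also used in [8]. The resulting test accepts volumes roughly proportional to the square root of a concave function, with no bound on their overall ratio.

**Theorem 4.4** *Let $x$ be stationary, and suppose that its elements $T_e$ triangulate a polyhedron $P$. Let $\psi$ be positive, concave, and continuously differentiable on a convex neighborhood of $P$. Set $\rho=\psi^{-1/2}$ and $t_e=w_e^{-1}\int_{T_e}\rho$. If*
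$$t_e^-<t_e<m_e+\tfrac12a_3(A_e(x))^2\qquad\forall e\in E,$$
*then $x$ is the unique global minimizer of $F$ on $\Omega$.*

**Proof:** Let $y\in\Omega$ with $y\ne x$. The number of elements of a valid placement that contain a generic point is the winding number of the fixed boundary about that point. Hence the elements of $y$ lie in $P$ and cover almost every point of $P$ once.

Let $\phi(\xi)=\xi+z(\xi)$ be the piecewise affine map that takes $x$ to $y$. On $T_e$ its gradient is $A_e(y)A_e(x)^{-1}$, with determinant $s^3$. The definition of $R_t$ and the stationarity of $x$ give
$$\sum_ew_e\big(R_{t_e}-t_e\gamma(s)\big)=F(y)-F(x)+\int_P\rho\left(s^2-1-\tfrac23\operatorname{div}z\right).$$
The function $R_t-t\gamma(s)$ is affine in $t$. By Lemmas 3.2 and 3.3, it is nonnegative at both ends of the permitted interval. By (2), it is positive at $t=m_e$ unless $A_e(y)=A_e(x)$. The left side is therefore positive, and it suffices to show that the integral is nonpositive.

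The weighted arithmetic-geometric mean inequality and the concavity of $\psi$ give
$$\rho s^2\le\tfrac23(\rho\circ\phi)s^3+\tfrac13\rho^3(\psi\circ\phi)\le\tfrac23(\rho\circ\phi)s^3+\tfrac13\rho-\tfrac23\nabla\rho\cdot z .$$
A change of variables gives $\int_P(\rho\circ\phi)s^3=\int_P\rho$. Since $z$ vanishes on the boundary, $-\int_P\nabla\rho\cdot z=\int_P\rho\operatorname{div}z$. Thus $\int_P\rho s^2\le\int_P\rho\,(1+\frac23\operatorname{div}z)$. □

## 5 Relaxation Properties

Theorem 4.1 recognizes a global minimizer. To find one, consider the convex program
$$\begin{array}{lll}\displaystyle\min_{y\in X,\ \delta,\ r}&\sum_{e\in E}w_er_e&\\ \text{subject to}&(A_e(y),\delta_e,r_e)\in\mathcal K&\forall e\in E\\ &\sum_{e\in E}\omega_e\delta_e\le\bar v .&\end{array} \tag{5}$$
It does not involve $\lambda$, and it places no orientation constraints on $y$.

**Theorem 5.1** *The value of (5) is always at most $\inf_\Omega F$. If $x$ is stationary and balanced with margin $\theta$, then every feasible point of (5) satisfies*
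$$\sum_ew_er_e\ge F(x)+\frac\theta{15}\sum_ew_e\left(\frac{\omega_e}{\bar v}\right)^{2/3}\|A_e(y)-A_e(x)\|^2. \tag{6}$$
*In that case the value of (5) is $F(x)$, it is attained, and every solution has $y=x$.*

**Proof:** Each $y\in\Omega$ gives a feasible point of value $F(y)$, with $\delta_e=\det A_e(y)$ and $r_e=m(A_e(y))$.

At any feasible point, the last term of (4) is nonpositive. All $\delta_e$ are positive, so both $\delta_e$ and $\det A_e(x)$ are at most $\bar v/\omega_e$. Theorem 3.4 now gives (6), and the remaining claims follow as in Theorem 4.1. □

To apply Proposition 1.2, we need an interior point.

**Lemma 5.2** *If $\delta>0$ and $r\ge\max(1,\,3\|B\|^2/\delta^{2/3})$, then $(B,\delta,r)\in\mathcal K$.*

**Proof:** Let $k=\sqrt r$. For rotations $U_1$ and $U_2$, consider the two matrices
$$\delta^{1/3}U_1\operatorname{diag}(k,\pm k^{-1/2},\pm k^{-1/2})U_2,$$
taken with equal signs. Both have determinant $\delta$ and $m\le r$. As the rotations vary, their mean runs through all rank-one matrices of norm $k\delta^{1/3}$. The convex hull of these contains every matrix whose singular values sum to at most $k\delta^{1/3}$. For $B$, that sum is at most $\sqrt3\|B\|\le k\delta^{1/3}$. □

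**Theorem 5.3** *Let the boundary positions, ideal matrices, and weights be rational, and let positive rationals $\theta$, $\bar m$, and $\epsilon$ be given. Let $L$ be the total encoding length of the mesh and these data. Suppose there is a stationary placement $x$ that is balanced with margin $\theta$ and has $m_e\le\bar m$ for all $e$. Then a valid placement $y$ with*
$$\|y-x\|\le\epsilon,\qquad F(y)\le\min_\Omega F+\epsilon$$
*can be computed in time polynomial in $L$, without a starting placement.*

**Proof:** Call a positive number *moderate* if it and its reciprocal are at most $2^{\operatorname{poly}(L)}$, for a fixed polynomial.

We have $\theta\le t_e\le2\bar m$ and $\sum_ev_e(x)=\bar v$, so every $\det A_e(x)$ is moderate. The normalized singular values lie in $[1/(3\bar m),\sqrt{3\bar m}]$. Hence all singular values of $A_e(x)$ are moderate. Summing edge vectors along paths from $\partial M$ gives a moderate bound $\beta_1$ on the coordinates of $x$. It also bounds $\|y-x\|$ by a moderate multiple of $\max_e\|A_e(y)-A_e(x)\|$.

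Add to (5) the bound $\beta_1$ on the absolute values of the free coordinates and the bounds $r_e\le\beta_2$, where $\beta_2\ge\bar m$. The solution in Theorem 5.1 remains feasible. Consider the point with all free vertices at the origin, $\delta_e=\bar v/(2|E|\omega_e)$, and $r_e=\beta_2/2$. If $\beta_2$ is moderate and sufficiently large, Lemma 5.2 shows that a ball of moderate radius about this point is feasible. The feasible set also lies in a ball of moderate radius.

By Carathéodory's theorem and quantifier elimination, $\mathcal K$ is described by the signs of finitely many polynomials with rational coefficients. These do not depend on the mesh, so membership is decidable in polynomial time. Proposition 1.2 therefore yields, in polynomial time, a feasible point whose value is within any moderate tolerance of $F(x)$.

By (6), every $\|A_e(y)-A_e(x)\|$ can thus be made smaller than any prescribed moderate number. Consider the ball about $A_e(x)$ whose radius is half its least singular value. On this ball the determinant is positive and $m$ has a moderate Lipschitz bound. A sufficiently small moderate tolerance therefore makes $y$ valid and gives both estimates. □

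**Corollary 5.4** *If a problem with rational data has a stationary placement that satisfies one of the conditions in Lemma 2.3, then it can be untangled and globally optimized to within $\epsilon$ in time polynomial in its encoding length and $\log(1/\epsilon)$.*

**Proof:** Apply Theorem 5.3 with $\bar m=1.5$ and $\theta=1/2000$. □

## 6 Sharpness Properties

This section shows that good shapes alone do not make a stationary mesh optimal when the ideal shape may depend on the element. The construction adapts the buckling of layered elastic materials [7].

Fix $D=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1>a_2>a_3>0$, $a_1a_2a_3=1$, and $a_1^2+a_3^2=2a_2^2$. Such matrices exist arbitrarily close to $I$. They satisfy $m(D)=a_2^2$ and $t^-(D)>0$. A placement has *type* $(D,\nu)$ if, for some $v>0$, each element has either $A_e(x)=I$ and volume $v$, or $A_e(x)=D$ and volume $v/\nu$.

**Theorem 6.1** *Let all weights equal one, and allow element-dependent ideal matrices.*

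1. *If $\nu\,t^-(D)<7/4$, then every stationary placement of type $(D,\nu)$ is the unique global minimizer.*
2. *For each $\epsilon>0$, some problem on the unit cube has a stationary placement of type $(D,\nu)$, with $\nu\,t^-(D)<2+\epsilon$, that is not a local minimizer.*

**Proof:** Since $t^-(I)=0$ and $t^+(I)=7/4$, the placement in the first claim is balanced, and Theorem 4.1 applies.

For the second claim, put $f=a_2/(a_2+a_3)$, so that $fa_3/a_2=1-f$. Choose positive integers $n_1,n_2$ such that $\nu=(1-f)n_1/(fn_2)$ satisfies $2<\nu t^-(D)<2+\epsilon$.

Cut the cube into $2k$ layers normal to the $\xi_2$ axis. They are alternately *fine*, of thickness $f/k$, and *coarse*, of thickness $(1-f)/k$. Divide each fine layer into $n_1n$ equal slabs and each coarse layer into $n_2n$ equal slabs. Divide the other two directions into $n$ equal parts, and split each box into the six tetrahedra around its main diagonal. In this placement $x$, coarse elements have a common volume $v$ and fine elements have volume $v/\nu$. Choose $W_e$ so that $A_e(x)=D$ in the fine layers and $A_e(x)=I$ in the coarse layers.

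For a small piecewise affine displacement $z$ that vanishes on the boundary,
$$vF(x+z)=\int\mu\,m\big((I+\nabla z)A\big),$$
where $(\mu,A)=(\nu,D)$ in the fine layers and $(\mu,A)=(1,I)$ in the coarse layers. The first-order term of the integrand is zero in the coarse layers. In the fine layers it equals
$$\tfrac23\nu\,\langle D^2-m(D)I,\nabla z\rangle=\tfrac23\nu(a_1^2-a_2^2)(\partial_1z_1-\partial_3z_3),$$
which integrates to zero over each layer. Hence $x$ is stationary.

Let $H_A(G)$ be the quadratic term in the expansion of $m((I+G)A)$. If only $G_{23}$ and $G_{32}$ are nonzero, then $\det(I+G)=1-G_{23}G_{32}$, and
$$H_D(G)=\tfrac13\left(a_3^2G_{23}^2+a_2^2G_{32}^2+2m(D)G_{23}G_{32}\right),\qquad H_I(G)=\tfrac13(G_{23}+G_{32})^2 .$$
In particular, $H_D=-\frac23(a_3/a_2)\,t^-(D)$ at $(G_{23},G_{32})=(1,-a_3/a_2)$, and $H_I=\frac43$ at $(1,1)$.

Let $\beta$ be continuous and 1-periodic, with slope $-a_3/a_2$ on $(0,f)$ and slope 1 on $(f,1)$. Let $\chi\not\equiv0$ be smooth with compact support in the open cube. For a positive integer $j$, take $k=j^2$ and define
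$$\varphi=j^{-1}\chi\sin(j\xi_3),\qquad z=\big(0,\ \varphi,\ k^{-1}\beta(k\xi_2)\,\partial_3\varphi\big).$$
Up to a uniform error $O(1/j)$, the only nonzero entries of $G=\nabla z$ are $G_{23}=\chi\cos(j\xi_3)$ and $G_{32}=\beta'(k\xi_2)G_{23}$. As $j\to\infty$,
$$\int\mu H_A(\nabla z)\to\frac12\left(\frac43(1-f)-\frac23f\nu\frac{a_3}{a_2}t^-(D)\right)\int\chi^2=\frac{1-f}3\big(2-\nu t^-(D)\big)\int\chi^2<0 .$$

Fix $j$ for which the integral is negative. The field $z$ is continuous, vanishes on the boundary, and is smooth on each closed layer. The gradients of its piecewise affine interpolants therefore converge uniformly to $\nabla z$ on each layer as $n\to\infty$. For large $n$, the Hessian $\nabla^2F(x)$ has a negative eigenvalue, so $x$ is not a local minimizer. □
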